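# On the Dimension of Calibrated Linear Properties: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated linear property for a loss matrix $\mathbf L$ is a vector of expectations from which an optimal prediction can be recovered. The main technical theorem of Agarwal and Agarwal (2015) states that such a property needs at least $\operatorname{affdim}(\mathbf L)-1$ coordinates. Earlier proofs follow a chain of adjacent regions of optimality. We replace this geometry by one observation: along a direction that the property cannot detect, the increment of the Bayes risk is continuous and takes finitely many values, so it is constant. The proof applies to every loss matrix and yields the exact minimum dimension. We also give a short proof of the same paper's reduction from calibrated surrogates to calibrated properties. Both printed statements omit a necessary hypothesis; we give counterexamples and prove sharp corrected forms.

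**Keywords:** Calibrated properties, linear properties, property elicitation, calibrated surrogates, Bayes risk, affine dimension.

## 1. Introduction

Many learning algorithms estimate a few statistics of the conditional label distribution and then convert them into a prediction. Each statistic is a real-valued function to be learned, so it matters how many are needed. Ramaswamy et al. (2013) showed that $\operatorname{affdim}(\mathbf L)$ expectations suffice for a loss matrix $\mathbf L$. Agarwal and Agarwal (2015) placed this construction in a general theory of *calibrated properties*. Their Theorem 3 turns calibrated properties into calibrated surrogates. Their Theorem 7, which has by far the longest proof in that paper, states that at least $\operatorname{affdim}(\mathbf L)-1$ expectations are necessary. This lower bound is our main subject.

We know of two routes to it. The original proof follows a chain of neighboring cells in a power diagram, locates a distribution at which exactly two predictions tie, and perturbs it while controlling every other prediction. More recently, Bennouna et al. (2025, 2026) characterized the linear measurements of a cost vector that suffice to solve a linear program. Their results contain the bound in substance, and their proof uses faces of optimality cones and a chain of adjacent vertices. Our proof needs neither adjacency nor a point where predictions tie. Apart from linear algebra, its only tool is the intermediate value theorem.

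Neither of the two printed theorems is literally true. The lower bound fails if $\mathbf L$ is padded with useless predictions. We prove a bound for every loss that is exactly the printed one under the customary non-redundancy assumption, and we sharpen it to the exact dimension, which covers every case in which the printed inequality holds (Section 3). The reduction fails if the surrogate risk approaches its minimum far from its minimizer. We prove it under a necessary and sufficient condition that all convex strictly proper scoring rules satisfy (Section 4).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\mathbb R^n$, and $\operatorname{relint}(\Delta_n)$ for the distributions with full support. The standard basis vectors are $\mathbf e_i$, the all-ones vector is $\mathbf 1$, and $\boldsymbol\Pi=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$. For a matrix $\mathbf M$, $\operatorname{row}(\mathbf M)$ is its row space, and $\operatorname{affdim}(\mathbf M)$ is the dimension of the span of the differences of its columns. An infimum over the empty set is $+\infty$.

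## 2. Preliminaries and Background

Section 2.1 recalls losses and surrogates, and Section 2.2 recalls properties and scoring rules. The definitions are those of Agarwal and Agarwal (2015).

### 2.1. Losses, Bayes Risk and Calibrated Surrogates

A loss $\ell:[n]\times[k]\to\mathbb R_+$ charges $\ell(y,t)$ for prediction $t$ on label $y$. Its matrix $\mathbf L\in\mathbb R_+^{n\times k}$ has columns $\boldsymbol\ell_1,\dots,\boldsymbol\ell_k$. The *Bayes risk* and the set of optimal predictions at $\mathbf p\in\Delta_n$ are

$$H(\mathbf p)=\min_{t\in[k]}\mathbf p^\top\boldsymbol\ell_t,\qquad \operatorname{Opt}(\ell,\mathbf p)=\{t\in[k]:\mathbf p^\top\boldsymbol\ell_t=H(\mathbf p)\}.$$

As a minimum of finitely many linear functions, $H$ is continuous.

**Calibrated surrogates.** For $\psi:[n]\times\mathbb R^d\to\mathbb R_+$, put $R_{\mathbf p}(\mathbf u)=\mathbf E_{Y\sim\mathbf p}[\psi(Y,\mathbf u)]$. Given $\operatorname{pred}:\mathbb R^d\to[k]$, we call $(\psi,\operatorname{pred})$ *$\ell$-calibrated* over $\mathcal P\subseteq\Delta_n$ if every $\mathbf p\in\mathcal P$ satisfies

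$$\inf_{\mathbf u:\ \operatorname{pred}(\mathbf u)\notin\operatorname{Opt}(\ell,\mathbf p)}R_{\mathbf p}(\mathbf u)\;>\;\inf_{\mathbf u}R_{\mathbf p}(\mathbf u).\tag{1}$$

### 2.2. Properties and Scoring Rules

A *$d$-dimensional property* is a map $\Gamma:\mathcal P\to\mathbb R^d$. It is *linear* if it is a vector of expectations, that is, if $\Gamma(\mathbf p)=\mathbf U\mathbf p$ for some $\mathbf U\in\mathbb R^{d\times n}$. We allow $d=0$, which gives a constant property. A scoring rule $\psi$ is *strictly proper* for $\Gamma$ if $\Gamma(\mathbf p)$ is the unique minimizer of $R_{\mathbf p}$ for each $\mathbf p\in\mathcal P$.

**Calibrated properties.** The pair $(\Gamma,\operatorname{pred})$ is *$\ell$-calibrated* over $\mathcal P$ if, for each $\mathbf p\in\mathcal P$ and each sequence $\{\mathbf u_m\}$ in $\mathbb R^d$,

$$\mathbf u_m\to\Gamma(\mathbf p)\quad\Longrightarrow\quad\mathbf p^\top\boldsymbol\ell_{\operatorname{pred}(\mathbf u_m)}\to H(\mathbf p).\tag{2}$$

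Taking constant sequences gives

$$\operatorname{pred}(\Gamma(\mathbf p))\in\operatorname{Opt}(\ell,\mathbf p)\qquad\forall\,\mathbf p\in\mathcal P.\tag{3}$$

The lower bound uses only Eq. (3).

## 3. Dimension of Calibrated Linear Properties

We first prove the lower bound (Section 3.1), then obtain the exact dimension (Section 3.2), and finally compare the argument with earlier ones (Section 3.3).

### 3.1. Lower Bound via Increments of the Bayes Risk

Theorem 7 of Agarwal and Agarwal (2015) asserts, for any loss, that a linear property calibrated over $\Delta_n$ has dimension $d\ge\operatorname{affdim}(\mathbf L)-1$. The following example shows that some columns must be left out of the count.

**Example 1 (Useless predictions)** *Let $n\ge3$ and $\mathbf L=[\mathbf 0\ \ \mathbf e_1\ \cdots\ \mathbf e_n]$, so that $\operatorname{affdim}(\mathbf L)=n$. The first prediction is always optimal. Hence the one-dimensional property $\Gamma\equiv0$, with $\operatorname{pred}\equiv1$, is calibrated over $\Delta_n$, although $1<n-1$.*

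**Definition 1 (Active predictions)** *A prediction is* active *if it is optimal at some point of $\operatorname{relint}(\Delta_n)$. We write $T$ for the set of active predictions and $\mathbf L_T$ for the matrix of the corresponding columns.*

It is customary to assume that each prediction is the unique optimum for some distribution (Ramaswamy and Agarwal, 2016, Section 2.3). Unique optimality survives a small move into the relative interior, so under that assumption every prediction is active.

**Theorem 2 (Dimension lower bound)** *Let $\ell:[n]\times[k]\to\mathbb R_+$ be any loss, and let $\Gamma(\mathbf p)=\mathbf U\mathbf p$ with $\mathbf U\in\mathbb R^{d\times n}$. Suppose that $(\Gamma,\operatorname{pred})$ is $\ell$-calibrated over $\Delta_n$, or merely satisfies Eq. (3) there. Then*

$$\boldsymbol\ell_s-\boldsymbol\ell_t\;\in\;W:=\operatorname{row}(\mathbf U)+\operatorname{span}(\mathbf 1)\qquad\forall\,s,t\in T,\tag{4}$$

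*and $d\ge\operatorname{affdim}(\mathbf L_T)-1$. In particular, if every prediction is active, then*

$$d\;\ge\;\operatorname{affdim}(\mathbf L)-1.$$

**Proof** For each $t\in T$, choose $\mathbf p_t\in\operatorname{relint}(\Delta_n)$ at which $t$ is optimal. Let $\boldsymbol\delta\in W^\perp$, so that $\mathbf U\boldsymbol\delta=\mathbf 0$ and $\mathbf 1^\top\boldsymbol\delta=0$. We show that $\boldsymbol\delta^\top\boldsymbol\ell_t$ is the same for all $t\in T$. After scaling $\boldsymbol\delta$ down, we may assume that all the points $\mathbf p_t\pm\boldsymbol\delta$ lie in $\Delta_n$.

On the convex set $C=\{\mathbf p\in\Delta_n:\mathbf p+\boldsymbol\delta\in\Delta_n\}$ we have $\Gamma(\mathbf p+\boldsymbol\delta)=\Gamma(\mathbf p)$. By Eq. (3), the prediction $\operatorname{pred}(\Gamma(\mathbf p))$ is therefore optimal at both $\mathbf p$ and $\mathbf p+\boldsymbol\delta$, which gives

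$$H(\mathbf p+\boldsymbol\delta)-H(\mathbf p)\;=\;\boldsymbol\delta^\top\boldsymbol\ell_{\operatorname{pred}(\Gamma(\mathbf p))}.\tag{5}$$

The left side is continuous in $\mathbf p$, and the right side takes at most $k$ values. By the intermediate value theorem, both equal a constant $c$ on $C$.

For $t\in T$, the points $\mathbf p_t$ and $\mathbf p_t-\boldsymbol\delta$ lie in $C$, so

$$H(\mathbf p_t)\pm c\;=\;H(\mathbf p_t\pm\boldsymbol\delta)\;\le\;(\mathbf p_t\pm\boldsymbol\delta)^\top\boldsymbol\ell_t\;=\;H(\mathbf p_t)\pm\boldsymbol\delta^\top\boldsymbol\ell_t.\tag{6}$$

The two signs together give $\boldsymbol\delta^\top\boldsymbol\ell_t=c$, as required. Thus every difference of active columns lies in $(W^\perp)^\perp=W$, and $\operatorname{affdim}(\mathbf L_T)\le\dim W\le d+1$. ■

### 3.2. The Exact Dimension

Nothing is lost in Eq. (4). A small variation on the construction of Ramaswamy et al. (2013) shows that it is also sufficient. The verification is in Appendix A.

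**Proposition 3 (Exact dimension)** *Let $\ell$ be any loss. A linear property $\Gamma(\mathbf p)=\mathbf U\mathbf p$ is $\ell$-calibrated over $\Delta_n$ for some mapping $\operatorname{pred}$ if and only if Eq. (4) holds. The least dimension of such a property is $\operatorname{affdim}(\boldsymbol\Pi\mathbf L_T)$.*

The printed lower bound is therefore true for a given loss precisely when $\operatorname{affdim}(\boldsymbol\Pi\mathbf L_T)\ge\operatorname{affdim}(\mathbf L)-1$. Since $\boldsymbol\Pi$ has a one-dimensional kernel, the least dimension is either $\operatorname{affdim}(\mathbf L_T)$ or $\operatorname{affdim}(\mathbf L_T)-1$. Both cases occur.

**Example 2 (Ordinal regression)** *Let $k=n$, $\alpha\in(0,1)$, and $\ell(y,t)=(1-\alpha)(t-y)_++\alpha(y-t)_+$. Each $t$ is uniquely optimal at $\mathbf e_t$, and hence active. Moreover,*

$$\boldsymbol\ell_{t+1}-\boldsymbol\ell_t=\mathbf e_1+\dots+\mathbf e_t-\alpha\mathbf 1 .$$

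*These $n-1$ vectors together with $\mathbf 1$ form a basis of $\mathbb R^n$. The least dimension is thus $n-1=\operatorname{affdim}(\mathbf L)$. This sharpens the bound $n-2$ given for $\alpha=\frac12$ by Agarwal and Agarwal (2015, Example 4).*

**Example 3 (Classification with a reject option)** *Let $n\ge3$, and let $\mathbf L$ have columns $\mathbf 1-\mathbf e_1,\dots,\mathbf 1-\mathbf e_n,\frac12\mathbf 1$. The first $n$ predictions are uniquely optimal at the corresponding vertices, and the last at the uniform distribution. Differences of the first $n$ columns span $\mathbf 1^\perp$, while $\boldsymbol\ell_1-\boldsymbol\ell_{n+1}\notin\mathbf 1^\perp$. So $\operatorname{affdim}(\mathbf L)=n$ and the least dimension is $n-1$. The term $-1$ in Theorem 2 cannot be removed.*

### 3.3. Relation to the Proofs of Agarwal and Agarwal (2015) and Bennouna et al. (2025, 2026)

The original proof (Agarwal and Agarwal, 2015, Appendix D) has four steps:

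1. Follow a chain of neighboring regions of optimality to find a neighboring pair that violates Eq. (4).
2. Use the power diagram structure to find an interior distribution at which only this pair is optimal.
3. Construct a direction in $W^\perp$ that separates the pair.
4. Choose a step small enough to keep every other prediction suboptimal.

The second step needs more care than it receives there. For the two-bit Hamming loss, for example, the regions of $00$ and $11$ meet, but only where all four predictions tie. A complete version must arrange that consecutive regions share a facet.

Bennouna et al. (2025) use three results. Their Theorem 1 identifies the edge directions of the feasible polytope that must be measured. Their Theorem 2 uses a chain of adjacent vertices to show that these directions span all differences of optimal solutions. Their Proposition 1 passes from recovering one optimizer, as in Eq. (3), to recovering all of them. Bennouna et al. (2026) extend the characterization from open to relatively open convex sets of costs. The subspace condition (4) and its sufficiency should thus be credited in substance to them. Our contribution is the proof.

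In that proof, Eqs. (5) and (6) do the work of the chain, the tie point, the control of other predictions, and the passage from one optimizer to all. Multiple ties and repeated columns need no separate treatment.

The saving does not depend on the shape of the simplex. Replace $\Delta_n$ by any nonempty convex set $\mathcal P\subseteq\mathbb R^n$, and $\operatorname{span}(\mathbf 1)$ by $(\mathcal P-\mathcal P)^\perp$. The proof of Eq. (4) is then unchanged, and it never uses nonnegativity of the columns. Taking the columns to be the vertices of a polytope gives the necessity half of Corollary 1 of Bennouna et al. (2025).

Several ingredients are borrowed. Perturbing by $\pm\boldsymbol\delta\in W^\perp$ is the idea of the original proof. The inequality in Eq. (6) is the classical fact that an optimal loss vector supports the Bayes risk (Savage, 1971; Gneiting and Raftery, 2007). Playing a connected domain against a finite set of outcomes is familiar from revenue equivalence (Chung and Olszewski, 2007). We have not seen this principle applied to the increment (5) to obtain the lower bound.

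## 4. Calibrated Surrogates via Well-Posed Scoring Rules

We now turn to Theorem 3 of Agarwal and Agarwal (2015). It asserts that if $(\Gamma,\operatorname{pred})$ is $\ell$-calibrated and $\psi$ is strictly proper for $\Gamma$, then $(\psi,\operatorname{pred})$ is $\ell$-calibrated. The last step of its proof infers from uniqueness of the minimizer that the risk is bounded away from its minimum outside each ball around that minimizer. Both the inference and the statement can fail, even for continuous $\psi$.

**Example 4 (Strict properness is not enough)** *Take the binary 0-1 loss and $\Gamma(\mathbf p)=p_1$. Let $\operatorname{pred}(u)=1$ if $|u|\ge\frac12$, and $\operatorname{pred}(u)=2$ otherwise. For each $\mathbf p\in\Delta_2$, all $u$ near $p_1$ give an optimal prediction, so $(\Gamma,\operatorname{pred})$ is calibrated. Define*

$$f(u)=\begin{cases}u&\text{if }u\ge-1\\ 1/u&\text{if }u<-1,\end{cases}\qquad \psi(1,u)=(1-f(u))^2,\qquad\psi(2,u)=f(u)^2.$$

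*Then $R_{\mathbf p}(u)=p_1(1-p_1)+(f(u)-p_1)^2$, whose only minimizer is $u=p_1$. So $\psi$ is strictly proper for $\Gamma$. At $\mathbf p=(0,1)^\top$, however, $R_{\mathbf p}(-m)=1/m^2\to0$, while $\operatorname{pred}(-m)=1$ is suboptimal for every $m\ge1$. Thus Eq. (1) fails.*

The missing hypothesis is the well-separated minimum of M-estimation (van der Vaart, 1998, Section 5.2), which we state in terms of sequences.

**Definition 4 (Well-posed scoring rule)** *A strictly proper scoring rule $\psi$ for $\Gamma:\mathcal P\to\mathbb R^d$ is* well-posed *if, for every $\mathbf p\in\mathcal P$, $R_{\mathbf p}(\mathbf u_m)\to\inf R_{\mathbf p}$ implies $\mathbf u_m\to\Gamma(\mathbf p)$.*

**Theorem 5 (From calibrated properties to calibrated surrogates)** *If $(\Gamma,\operatorname{pred})$ is $\ell$-calibrated over $\mathcal P$ and $\psi$ is a well-posed strictly proper scoring rule for $\Gamma$, then $(\psi,\operatorname{pred})$ is $\ell$-calibrated over $\mathcal P$.*

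**Proof** If Eq. (1) fails at $\mathbf p$, there is a sequence with $R_{\mathbf p}(\mathbf u_m)\to\inf R_{\mathbf p}$ and every $\operatorname{pred}(\mathbf u_m)$ suboptimal. Then $\mathbf u_m\to\Gamma(\mathbf p)$, so $\mathbf p^\top\boldsymbol\ell_{\operatorname{pred}(\mathbf u_m)}\to H(\mathbf p)$ by Eq. (2). This is impossible for a sequence that takes finitely many values, all larger than $H(\mathbf p)$. ■

This is the original argument in sequential form, with its hypothesis made explicit. The next result, proved in Appendix B, shows that the hypothesis is automatic for convex surrogates and cannot be weakened in general.

**Proposition 6 (Scope of well-posedness)** *Let $\psi$ be strictly proper for $\Gamma:\mathcal P\to\mathbb R^d$.*

*(a) If $\psi$ is convex in its second argument, then it is well-posed.*

*(b) If $\psi$ is not well-posed, then there are $\mathbf p\in\mathcal P$, a loss $\ell$ and a mapping $\operatorname{pred}$ such that $(\Gamma,\operatorname{pred})$ is $\ell$-calibrated over $\{\mathbf p\}$ but $(\psi,\operatorname{pred})$ is not.*

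## Appendix A. Proof of Proposition 3

**Proof** Theorem 2 shows that Eq. (4) is necessary. Conversely, assume Eq. (4) and fix $t_0\in T$. For $t\in T$, write $\boldsymbol\ell_t=\boldsymbol\ell_{t_0}+\mathbf U^\top\mathbf b_t+a_t\mathbf 1$ with $\mathbf b_t\in\mathbb R^d$ and $a_t\in\mathbb R$. Then

$$\mathbf p^\top\boldsymbol\ell_t=\mathbf p^\top\boldsymbol\ell_{t_0}+\mathbf b_t^\top\Gamma(\mathbf p)+a_t\qquad\forall\,\mathbf p\in\Delta_n.\tag{7}$$

Choose $\operatorname{pred}(\mathbf u)\in\operatorname{argmin}_{t\in T}(\mathbf b_t^\top\mathbf u+a_t)$.

The identity $H(\mathbf p)=\min_{t\in T}\mathbf p^\top\boldsymbol\ell_t$ holds on $\operatorname{relint}(\Delta_n)$ by the definition of $T$, and hence on $\Delta_n$ by continuity. By Eq. (7), every minimizing index at $\mathbf u=\Gamma(\mathbf p)$ therefore lies in $\operatorname{Opt}(\ell,\mathbf p)$. Each of the finitely many other indices in $T$ remains non-minimizing near $\Gamma(\mathbf p)$. So $\operatorname{pred}(\mathbf u)\in\operatorname{Opt}(\ell,\mathbf p)$ on a neighborhood of $\Gamma(\mathbf p)$, which gives Eq. (2).

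For the dimension, let $S=\operatorname{span}\{\boldsymbol\ell_s-\boldsymbol\ell_t:s,t\in T\}$. Since $\ker\boldsymbol\Pi=\operatorname{span}(\mathbf 1)$, Eq. (4) is equivalent to $\boldsymbol\Pi S\subseteq\boldsymbol\Pi\operatorname{row}(\mathbf U)$. This forces $d\ge\dim(\boldsymbol\Pi S)=\operatorname{affdim}(\boldsymbol\Pi\mathbf L_T)$. Equality is attained by taking the rows of $\mathbf U$ to be a basis of $\boldsymbol\Pi S$. ■

## Appendix B. Proof of Proposition 6

**Proof** The case $d=0$ is trivial, so let $d\ge1$.

(a) Fix $\mathbf p\in\mathcal P$ and $r>0$, and put $\mathbf u^*=\Gamma(\mathbf p)$. The function $R_{\mathbf p}$ is finite and convex on $\mathbb R^d$, hence continuous. By compactness and strict properness, its minimum on the sphere of radius $r$ about $\mathbf u^*$ is $R_{\mathbf p}(\mathbf u^*)+\eta$ for some $\eta>0$. If $\|\mathbf u-\mathbf u^*\|_2\ge r$, the segment from $\mathbf u^*$ to $\mathbf u$ meets this sphere at a point $\mathbf v$, and convexity gives

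$$R_{\mathbf p}(\mathbf u^*)+\eta\;\le\;R_{\mathbf p}(\mathbf v)\;\le\;\max\{R_{\mathbf p}(\mathbf u^*),R_{\mathbf p}(\mathbf u)\}\;=\;R_{\mathbf p}(\mathbf u).$$

Every minimizing sequence therefore eventually stays within distance $r$ of $\mathbf u^*$. As $r$ was arbitrary, it converges to $\mathbf u^*$.

(b) After passing to a subsequence, there are $\mathbf p\in\mathcal P$, $r>0$ and a minimizing sequence for $R_{\mathbf p}$ with $\|\mathbf u_m-\Gamma(\mathbf p)\|_2\ge r$ for all $m$. Take $\mathbf L=[\mathbf 0\ \ \mathbf 1]$. Let $\operatorname{pred}$ equal $1$ on the open ball of radius $r$ about $\Gamma(\mathbf p)$, and $2$ elsewhere. Then Eq. (2) holds at $\mathbf p$, while the sequence $\{\mathbf u_m\}$ shows that Eq. (1) fails there. ■
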